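# Model-Free Reinforcement Learning with Logarithm-Free, Instance-Dependent Regret via Budgeted Bonuses

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic Markov decision processes (MDPs) with $S$ states, $A$ actions and horizon $H$, played for $K$ episodes ($T=KH$ steps). We give a model-free algorithm, Q-Premium, that stores $O(SAH)$ numbers. Up to lower-order terms, its regret is $O(\sqrt{H^2SAT})$ in expectation and $O(\sqrt{H^2SAT\log(e/\delta)})$ with probability $1-\delta$, with no hidden logarithms. When the initial state is fixed, the coefficients of $\sqrt K$ adapt to the MDP. The main cost of high confidence becomes $\sqrt{2\mathcal CK\log(e/\delta)}$, where $\mathcal C$ is the sum of the one-step variances weighted by reachability. The constant $2$ cannot be lowered. This identifies the asymptotically exact minimax regret at high confidence, also for a fixed number of actions or a fixed horizon.

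## 1 Introduction

A reinforcement learning (RL) agent must collect reward while discovering how its environment responds. A *model-based* agent stores an estimate of the transition kernel, which takes $S^2AH$ numbers. A *model-free* agent stores little more than a table of action values, and it is natural to ask what this saving costs in regret.

Jin et al. (2018) proved the first $\sqrt T$ bound for $Q$-learning. Zhang, Zhou and Ji (2020) then showed that their algorithm UCB-Advantage has regret $\tilde O(\sqrt{H^2SAT})$ for large $T$, which is optimal up to logarithms. Zamir et al. (2026) recently removed the logarithms from the expected regret, using a model-based algorithm. All of these bounds are governed by the size of the MDP.

**Question 1.** *Can a model-free algorithm avoid the extra logarithms, adapt to the MDP it faces, and match the best model-based algorithm even in the leading constant?*

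We answer yes. The claim about the constant concerns regret at high confidence.

### 1.1 Our Results

For a triple $x=(s,a,h)$, let $\sigma_x^2$ be the variance of $V^*_{h+1}(s')$ when $s'\sim P_h(\cdot|s,a)$. Let $\mathcal Q$ be the convex hull of the occupancy measures of all policies, started from the initial states that occur. Put $\mu_x=\max_{q\in\mathcal Q}q_x$ and
$$\mathcal V=\max_{q\in\mathcal Q}\sum_xq_x\sigma_x^2,\qquad \mathcal C=\sum_x\mu_x\sigma_x^2,\qquad \mathcal B=\max_{q\in\mathcal Q}\sum_x\sigma_x\sqrt{q_x}.$$
Lemma 11 shows that $\mathcal V\le\mathcal C\le\mathcal B^2\le2SAH^3$ and $\mathcal V\le2H^2$. Throughout, $L=\log(e/\delta)$ and $\iota=\lceil\log(100SAT/\delta)\rceil$. The letter $C$ denotes universal constants.

**Main Theorems.** The algorithm is given $K$ and $\delta$, but none of $\mathcal V,\mathcal C,\mathcal B$.

**Theorem 1.** *Suppose the initial state is fixed, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Q-Premium with its pilot phase satisfies*
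$$\mathrm{Regret}(T)\le(1+\epsilon)\sqrt{2\mathcal CKL}+C\sqrt{(\mathcal V+1)KL}+C\epsilon^{-5}(\mathcal B+1)\sqrt K+\mathrm{poly}(S,A,H,\iota,1/\epsilon).$$
*For $\epsilon=\delta=1/2$, its expected regret is at most $C(\mathcal B+1)\sqrt K+\mathrm{poly}(S,A,H,\iota)$.*

Independent, identically distributed initial states reduce to this case by prepending one step. The next theorem is in the exact setting of Zhang, Zhou and Ji.

**Theorem 2.** *Suppose an oblivious adversary chooses the initial states. With probability at least $1-\delta$, Q-Premium with its default inputs satisfies*
$$\mathrm{Regret}(T)\le C\sqrt{H^2SAT\,L}+CSAH^6\iota^{10}.$$
*For $\delta=1/2$, its expected regret is at most $C\sqrt{H^2SAT}+CSAH^6\iota^{10}$.*

| Work | Expected regret | Memory |
|---|---|---|
| Zhang, Zhou and Ji (2020) | $\tilde O(\sqrt{H^2SAT}+S^2A^{3/2}H^8T^{1/4})$ | $SAH$ |
| Li et al. (2021) | $\tilde O(\sqrt{H^2SAT}+SAH^6)$ | $SAH$ |
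| Zamir et al. (2026) | $O(\sqrt{H^2SAT})+\tilde O(S^2AH^3)$ | $S^2AH$ |
| Theorem 2 | $O(\sqrt{H^2SAT})+\tilde O(SAH^6)$ | $SAH$ |
| Theorem 1 | $O((\mathcal B+1)\sqrt K)+\mathrm{poly}(S,A,H,\log T)$ | $SAH$ |

The main new ingredient is the *premium*, an exploration bonus that rises with time, falls with visits, and has a fixed total budget.

**Implications.** In Theorem 1, the confidence level multiplies $\mathcal C$ and $\mathcal V$ rather than $SAH^3$. For example, if all transition probabilities are $O(1/S)$, then $\mathcal C=O(AH^3)$, and the leading terms are $O(\sqrt{H^2AT(S+L)})$.

Theorem 13 shows that the coefficient $\sqrt{2\mathcal C}$ is optimal. Maximizing it over MDPs gives the minimax regret. Define
$$\mathcal C^\star=\frac{A-1}{4}\sum_{h=1}^H\min\{S,A^{h-1}\}(H-h)^2 .$$
Let $R^\star$ be the infimum of all $R$ for which some algorithm, with unrestricted memory, has $\mathbb P(\mathrm{Regret}(T)>R)\le\delta$ on every MDP with a fixed initial state.

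**Corollary 3.** *Let $A,H\ge2$ and $S\to\infty$, and let either $A\to\infty$ or $H/\log S\to\infty$. Suppose $L\mathcal C^\star/(SAH^3)\to\infty$ and $K\ge(SAHL)^C$. Then $R^\star=(1+o(1))\sqrt{2\mathcal C^\star KL}$, and Q-Premium attains this value.*

For $A=2$ and a long horizon, this value is asymptotic to $\sqrt{SH^3KL/6}$. For $H=3$ and $S\ge A\to\infty$, it is asymptotic to $A\sqrt{KL/2}$.

The additive polynomial in Theorem 1 has high degree. We do not determine the best constant for expected regret, and we do not claim that $\mathcal B$ and $\mathcal C$ are optimal for each individual MDP.

### 1.2 Additional Related Works

**Regret Bounds.** Minimax rates up to logarithms go back to Azar et al. (2017), and Zhang et al. (2024) obtain them for all $K$. Both algorithms are model-based. Zanette and Brunskill (2019) and Zhou et al. (2023) prove variance-dependent bounds, which retain logarithms and a factor $\sqrt{SA}$. Unweighted sums of the $\mu_x$ appear as *coverability* in Xie et al. (2023).

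**Sources of the Techniques.** Stages and the reference-advantage decomposition come from Zhang, Zhou and Ji (2020). Freezing the reference once upper and lower estimates are close is due to Li et al. (2021). Our floor bonus plays the role of the MOSS bonus (Audibert and Bubeck, 2009). Charging failures of optimism along an optimal policy follows Lee and Oh (2025) and Zamir et al. (2026).

Bonuses that grow with time appear in Sutton (1990), and the premium induces visit rates resembling inverse gap weighting (Abe and Long, 1999). The pilot uses indicator rewards as in Jin et al. (2020) and Frank–Wolfe steps as in Hazan et al. (2019). Our hard instances modify those of Domingues et al. (2021).

## 2 Preliminaries

Each of the $M=SAH$ triples $x=(s,a,h)$ has an unknown transition law $P_x$ and a deterministic reward $r_x\in[0,1]$. We write $P_xf$ for the mean of $f_{h+1}$ under $P_x$. Policies are deterministic and Markov. The functions $V^\pi,V^*,Q^*$ have their usual meanings and vanish at step $H+1$. We fix an optimal policy $\pi^*$ and put $\mathrm{gap}(x)=V_h^*(s)-Q^*(x)$.

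In episode $k$ the learner follows a policy $\pi_k$ and visits the triples $x_h^k=(s_h^k,a_h^k,h)$. Its regret is
$$\mathrm{Regret}(T)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big).$$
Since the adversary is oblivious, we treat the initial states as deterministic. A superscript $k$ marks the value of a variable during episode $k$.

## 3 The Q-Premium Algorithm

The inputs are an integer $m\ge12$, a resolution $\alpha$ with $1/\alpha\in\mathbb N$, and positive numbers $\Gamma_x,\gamma_x$ for each triple. Set
$$J=m\iota^3/\alpha^2,\qquad\beta=\alpha/(J\sqrt\iota),\qquad n_0=m^3H^4\iota/\alpha^4.$$
The episodes are cut into $J$ consecutive *blocks*, each of length at most $\lceil K/J\rceil$.

**Stages.** For integers $n\ge\kappa$, the $(\kappa,n)$-*stages* of a triple are consecutive groups of its visits, of lengths $\ell_1=n$ and $\ell_{j+1}=\lfloor(1+1/\kappa)\ell_j\rfloor$. For a given stage, $\mathrm{av}(f)$ is the mean of $f^l_{h+1}(s^l_{h+1})$ over its episodes $l$.

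**The Reference Values.** A routine called the *scout* keeps $\overline Q(x)$, initially $H-h+1$, together with $\overline V_h(s)=\max_a\overline Q(s,a,h)$ and $\underline V_h(s)$, initially $0$. A state $s$ at step $h$ is *settled* if
$$G_h(s):=\overline V_h(s)-\underline V_h(s)\le\beta_h:=\beta(H-h+1)/H.$$
At step $H+1$ all states are settled and all estimates are zero.

The scout acts only at unsettled states, greedily with respect to $\overline Q$. It uses $(H,H)$-stages. After a stage of length $\ell$ it sets
$$\overline Q(x)\leftarrow\min\{\overline Q(x),\,r_x+\mathrm{av}(\overline V)+H\sqrt{\iota/\ell}\},\qquad
\underline V_h(s)\leftarrow\max\{\underline V_h(s),\,r_x+\mathrm{av}(\underline V)-H\sqrt{\iota/\ell}\}.$$
So a settled state stays settled, and its reference value $\overline V_h(s)$ is frozen.

At settled states the learner is greedy with respect to $Q=Y+b+\widehat U$. The three terms are defined next, and they count only visits made after settlement.

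**The Base Estimate.** The *long stages* of $x$ are its $(m,n_0)$-stages. A visit leading to $s'$ records
$$y=r_x+\overline V_{h+1}(s')+\beta\,\mathbb I[s'\text{ is unsettled}].$$
Initially $Y(x)=H+1$. After long stage $j$, let $\bar y$ and $\hat\sigma^2$ be the mean and unbiased sample variance of its records. Set
$$Y(x)\leftarrow\bar y+f_j+\beta\sqrt{\iota/\ell_j},\qquad f_j=\sqrt{\gamma_x(\hat\sigma+5\alpha)}\;\ell_j^{-3/4}.$$
We call $f_j$ the *floor*.

**The Premium.** The premium $b(x)$ is zero during the first long stage, and it is reset to zero whenever a long stage ends. During long stage $j+1$, put
$$c_j=\Big\lceil\frac{\ell_j}{m^2\iota}\Big\rceil,\qquad\theta_j=\frac{\Gamma_x}{J(m+1)c_j}.$$
At the start of each block, a *deposit* $\theta_j$ is added to $b(x)$. After every $c_j$-th visit of the stage, $b(x)$ is multiplied by $m/(m+1)$.

Summed over later visits, one deposit contributes at most $\theta_jc_j(m+1)=\Gamma_x/J$. Hence, on every run,
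$$\sum_{k:\,x_h^k=x}b^k(x)\le\Gamma_x.\tag{1}$$

The following heuristic motivates the design. A triple visited $N$ times at a steady rate has premium about $\Gamma_x/N$. An estimation error of $\sigma_x\sqrt{2L/N}$ then leaves a shortfall of at most $\sigma_x^2L/(2\Gamma_x)$, whatever $N$ is. The optimal policy meets $x$ with probability at most $\mu_x$, which suggests taking $\Gamma_x\propto\mu_x\sigma_x^2$.

**The Advantage.** The *short stages* of $x$ are $(JH,JH)$-stages, restarted in every block. Each block begins with $\widehat U(x)=0$ and $U_h(s)=0$ everywhere. After a short stage of length $\ell$, set $\widehat U(x)\leftarrow\mathrm{av}(U)+2\beta\sqrt{\iota/\ell}$. At settled states, $U$ is updated by
$$U_h(s)\leftarrow\max\big\{-2\beta,\ \min\{U_h(s),\ \max_aQ(s,a,h)-\overline V_h(s)\}\big\}.\tag{2}$$

**Description of the Algorithm.** Each episode proceeds as follows.

1. If a block starts, reset $U$, $\widehat U$ and the short stages, and make the deposits.
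2. Apply (2) at the settled states of steps $1,\dots,H$.
3. Play greedily with respect to $\overline Q$ at unsettled states and $Q$ at settled states.
4. Record the transitions using the values in force during the episode. Then perform the stage and premium updates that are due.

Running sums suffice for every update, so the memory is $O(SAH)$. The *default inputs* are $m=12$, $\alpha=1$, $\gamma_x=\sqrt{HK/(SA)}$ and $\Gamma_x=\gamma_x\sqrt L$.

**The Pilot Phase.** For Theorem 1 we take $m=\lceil C/\epsilon\rceil$ and $\alpha=1/(MH)$, and we learn the other inputs. The pilot has its own scout, with $\alpha$ in place of $\beta$.

For $g\in[0,H]^M$, the routine $\mathrm{Plan}(g)$ runs the UCB-Hoeffding $Q$-learning algorithm of Jin et al. (2018) on the rewards $g/H$. It uses $n=C_0\iota/\alpha^8$ episodes, where $C_0$ is a large universal integer, and returns the visit counts divided by $n$, denoted $\hat q$. If it meets an unsettled state, the attempt is abandoned. That episode is finished with the scout acting at unsettled states and arbitrary actions elsewhere, and the call restarts.

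1. For each $x$, call $\mathrm{Plan}(\mathbf 1_x)$. If $\hat q_x<\alpha^2$, set $\hat s_x=H$. Otherwise let $\hat\sigma$ be the sample standard deviation of $\overline V_{h+1}(s')$ over the first $\alpha^2n$ visits to $x$, and set $\hat s_x=\min\{H,\hat\sigma+4\alpha\}$. Store $\hat s_x$ and $w_x=(\hat q_x+\alpha^2)\hat s_x^2$.
2. Let $I=\alpha^{-2}$ and $\nu^0\equiv1$. For $0\le i<I$, put $g_x^i=\hat s_x/\sqrt{\nu_x^i}$ and $\nu^{i+1}=\nu^i+\mathrm{Plan}(g^i)$.
3. With $\widehat{\mathcal C}=\sum_xw_x$, output $\Gamma_x=w_x\sqrt{KL/(2\widehat{\mathcal C})}$ and $\gamma_x=\hat s_x\sqrt{K\nu_x^I/I}$.

The calls reuse their memory. The main routine then starts afresh, tuned for $K$ episodes, and stops when the episodes run out.

## 4 The Analysis (Proofs of Theorems 1 and 2)

Let $v_x=\sigma_x^2+\alpha^2\le H^2$, and let $u_k(x)$ be the probability that $\pi^*$ visits $x$ from $s_1^k$. Define
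$$\rho=\max_{k,x}\frac{u_k(x)v_x}{\Gamma_x},\qquad\psi=\max_k\sum_x\frac{u_k(x)v_x}{\gamma_x},\qquad\bar\psi=\max_{s,h}\mathbb E_{\pi^*}\Big[\sum_{h'\ge h}\frac{v_{x_{h'}}}{\gamma_{x_{h'}}}\,\Big|\,s_h=s\Big].$$
Also put $\omega=28\iota^{3/2}\bar\psi$, $\Xi=SAH^6m^3\iota^6/\alpha^4$, and
$$\Theta=\sum_x\gamma_x+K\psi+K\alpha^2\bar\psi+\mathcal B\sqrt K+\alpha\sqrt{SAH^3K}.$$
Both theorems follow from one bound for the main routine.

**Proposition 4.** *Suppose $K\ge mJ$ and $\omega\le\beta$. For each $z\in(0,\iota]$, with probability at least $1-2e^{-z}-e^{-\iota}$,*
$$\mathrm{Regret}(T)\le\Big(1+\frac Cm\Big)\Big(\sum_x\Gamma_x+\frac{K\rho z}{2}\Big)+C\sqrt{(\mathcal V+\alpha^2H)Kz}+Cm^5\Theta+C\Xi.$$

We generate the transitions of each triple from two independent i.i.d. lists. One is read by the scout and the other after settlement. Summing over the entries reserved for long stage $j$, define
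$$\chi_{x,j}=(v_x\ell_j)^{-1/2}\sum\big(P_xV^*-V^*_{h+1}(s')\big).$$
These variables are independent, and they are defined whether or not the stage is reached.

Let $D_h^k(s)=\beta$ if $s$ is unsettled. Otherwise let $D_h^k(s)$ be $\overline V_h^k(s)-V_h^*(s)$, clipped to $[0,\beta]$. Then $D^k$ is nonincreasing in $k$ and changes only at settlement. Let $p_h^k$ be the $P_{x_h^k}$-probability of the states unsettled in episode $k$. Let $n_{\rm u}$ count the steps taken at unsettled states, and let $\bar q\in\mathcal Q$ be the average occupancy measure of $\pi_1,\dots,\pi_K$.

Let $\mathcal E$ be the event that the following statements hold. In the first three, $\ell$ is the length of a completed stage.

- **(E1)** In every scout stage, $|\mathrm{av}(V^*)-P_xV^*|\le H\sqrt{\iota/\ell}$.
- **(E2)** In every long stage, $|\chi_{x,j}|\le3\sqrt\iota$, and the sample standard deviation of $V^*_{h+1}(s')$ is within $\alpha$ of $\sigma_x$.
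- **(E3)** In every long or short stage, $\mathrm{av}(D)$ is within $\beta\sqrt{\iota/\ell}$ of the stage mean of $P_xD^l$. In every short stage the same holds for $U$, with $2\beta$ in place of $\beta$.
- **(E4)** $\mathrm{Regret}(T)\le(1+\frac1m)\sum_{k,h}\mathrm{gap}(x_h^k)+CmH^2\iota$ and $\sum_{k,h}p_h^k\le2n_{\rm u}+C\iota$. Each $x$ is visited at most $2K\bar q_x+2\iota$ times.

Appendix A shows that $\mathbb P(\mathcal E)\ge1-e^{-\iota}$. The lemmas of this section are proved in Appendix B.

### 4.1 Learning the Reference Values

**Lemma 5.** *Under (E1), whatever is played at settled states, $\underline V\le V^*\le\overline V$ at all times, and*
$$\sum_{(k,h):\,s_h^k\text{ unsettled}}\big(\mathrm{gap}(x_h^k)+G_h^k(s_h^k)+\beta\big)\le CSAH^6\iota/\beta.$$

The right side is at most $C\Xi$. The lemma also shows that the clipping in $D$ has no effect on $\mathcal E$. Each record therefore equals
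$$y=r_x+(V^*+D^k+E^k)_{h+1}(s'),\qquad E^k:=(\overline V^k-V^*)\,\mathbb I[\text{unsettled}]\in[0,G^k].\tag{3}$$

### 4.2 Regret Analysis with Budgeted Bonuses

Assume the hypotheses of Proposition 4. Let $W^k=D^k+U^k\le\beta$. At a settled state, this is the error of the estimate $\overline V+U^k$ of $V^*$. Suppressing $x$, put
$$t_j=\frac{\sqrt{v\ell_j}}{\gamma},\qquad\tau_j=\max\{t_j^{-1/2},t_j\}\ge1,\qquad d_j=\chi_j\sqrt{v/\ell_j}\;\mathbb I[\tau_j<\chi_j\le3\sqrt\iota].$$
If $d_j>0$, then
$$d_j=\frac v\gamma\cdot\frac{\chi_j}{t_j}\quad\text{and}\quad\frac1{t_j}\le9\iota.\tag{4}$$
Let $b_{i,j}$ be the least premium of $x$ over the episodes of block $i$ in which long stage $j+1$ is in force. Set it to $\infty$ if there are no such episodes. The *shortfall* of $x$ in block $i$ is
$$\Delta_i(x)=v_x/\gamma_x+\max_j(d_j-b_{i,j})_+.$$

**Lemma 6.** *On $\mathcal E$, for every episode $k$ of block $i$ and every $(s,h)$,*
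$$-W_h^k(s)\le\Omega_{i,h}(s):=\mathbb E_{\pi^*}\Big[\sum_{h'\ge h}\Delta_i(x_{h'})\,\Big|\,s_h=s\Big]\le\omega.$$
*If $s$ is settled and $h\le H$, then also $V_h^*(s)+W_h^k(s)\le\max_aQ^k(s,a,h)$.*

The next lemma is where the premium produces the sharp constant.

**Lemma 7.** *On $\mathcal E$, outside an event of probability $e^{-z}$,*
$$-\sum_kW_1^k(s_1^k)\le(1+C/m)K\rho z/2+Cm^5K\psi.$$

Call a step *regular* if its state is settled and its triple is past both its first long stage and the first short stage of the block. At a regular step, let $j$ and $\mathrm{av}$ refer to the last completed long stage. Let $\check\ell$ and $\check{\mathrm{av}}$ refer to the last completed short stage.

For $l\le k$ we have $0\le D^l-D^k\le\beta\,\mathbb I[\text{unsettled in episode }l]$. Writing $\mathrm{av}(p)$ for the stage mean of $p_h^l$, (E3) gives
$$\mathrm{av}(D)\le P_xD^k+\beta\,\mathrm{av}(p)+\beta\sqrt{\iota/\ell_j},\qquad P_xD^k\le\check{\mathrm{av}}(D)+\beta\sqrt{\iota/\check\ell}.$$
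By Lemma 6, greediness and (3),
$$\mathrm{gap}(x_h^k)+W_h^k(s_h^k)\le Q^k(x_h^k)-Q^*(x_h^k)\le\check{\mathrm{av}}(W)+\Lambda_h^k,\tag{5}$$
where
$$\Lambda_h^k=b^k(x_h^k)+|\chi_j|\sqrt{v/\ell_j}+f_j+\mathrm{av}(E)+\beta\,\mathrm{av}(p)+\beta\sqrt{\iota/\ell_j}+3\beta\sqrt{\iota/\check\ell}.$$
At all other steps define $\Lambda_h^k=\mathrm{gap}(x_h^k)+2\beta$. This is at least $\mathrm{gap}(x_h^k)+W_h^k(s_h^k)+\omega$.

Let $\Phi_h=\sum_k(W_h^k(s_h^k)+\omega)$. Its summands are nonnegative by Lemma 6, and $\Phi_{H+1}=K\omega$. Adding $\omega$ to (5) and applying Lemma 10(a) to the short stages yields
$$\sum_k\mathrm{gap}(x_h^k)+\Phi_h\le\Big(1+\frac1{JH}\Big)\Phi_{h+1}+\sum_k\Lambda_h^k.$$
We iterate over $h$, using $(1+\frac1{JH})^H\le1+\frac2J$, and obtain
$$\sum_{k,h}\mathrm{gap}(x_h^k)\le-\sum_kW_1^k(s_1^k)+\frac{2K\omega}J+\Big(1+\frac2J\Big)\sum_{k,h}\Lambda_h^k.\tag{6}$$

**Lemma 8.** *On $\mathcal E$, outside an event of probability $e^{-z}$,*
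$$\sum_{k,h}\Lambda_h^k\le\sum_x\Gamma_x+C\sqrt{(\mathcal V+\alpha^2H)Kz}+Cm\Theta+C\Xi.$$

Since $\omega/J\le28\alpha^2\bar\psi$, Proposition 4 follows from (6), (E4) and Lemmas 7 and 8. ∎

### 4.3 Choosing the Inputs

*Proof of Theorem 2.* Let $R=\sqrt{SAH^3K}$. The default inputs give $\sum\gamma_x=R$, $\sum\Gamma_x=R\sqrt L$ and $K\rho\le R/\sqrt L$. Lemma 11 gives $K\psi\le K\bar\psi\le3R$ and $\Theta\le CR$.

The hypotheses of Proposition 4 therefore hold once $K\ge CSAH^3\iota^{10}$. For smaller $K$, the bound $\mathrm{Regret}(T)\le HK$ suffices. Taking $z=L$ proves the high-probability claim.

For $\delta=1/2$ and all $z\le\iota$, the regret exceeds $CR(1+z)+C\Xi$ with probability at most $3e^{-z}$. Integrating this tail, and using $3e^{-\iota}T\le1$ for the remainder, proves the claim in expectation. ∎

**Lemma 9.** *Suppose $K\ge\mathrm{poly}(S,A,H,\iota)$. With probability at least $1-e^{-\iota}$, the pilot ends within $\mathrm{poly}(S,A,H,\iota)$ episodes, and its output satisfies*
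$$w_x\ge\mu_xv_x,\qquad\widehat{\mathcal C}\le\mathcal C+C,\qquad\sum_x\gamma_x+K\psi\le C(\mathcal B+1)\sqrt K,\qquad\bar\psi\le\frac{H^2}{\alpha\sqrt K}.$$

*Proof of Theorem 1.* We may assume that $K$ exceeds any fixed polynomial in $S,A,H,\iota,m$, since otherwise $HK$ is absorbed in the additive term. The regret of a successful pilot is absorbed there too.

Condition on a successful pilot. The bound on $\bar\psi$ ensures $\omega\le\beta$. We have
$$\Theta\le C(\mathcal B+1)\sqrt K,\qquad\sum_x\Gamma_x=\sqrt{\widehat{\mathcal C}KL/2},\qquad\rho\le\sqrt{2\widehat{\mathcal C}/(KL)}.$$
Hence $\sum_x\Gamma_x+K\rho L/2\le\sqrt{2\mathcal CKL}+C\sqrt{KL}$. Stopping early cannot increase the regret, so Proposition 4 with $z=L$ gives the first claim. The failure probability is at most $2e^{-L}+2e^{-\iota}\le\delta$.

The expectation bound follows by integrating the tail as above, using $\mathcal V\le\mathcal C\le\mathcal B^2$. ∎

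## Appendix A: Basic Lemmas

**Lemma 10.** *Consider the $(\kappa,n)$-stages of one triple.*

*(a) Give each visit a nonnegative number. Charge each visit after the first stage the mean number of the preceding stage. The total charge is at most $1+1/\kappa$ times the sum of the numbers in completed stages.*

*(b) For $p\in\{1/2,3/4\}$, initial stages of total length $N$ satisfy $\sum_j\ell_j^{1-p}\le C\kappa^pN^{1-p}$.*

*(c) At most $C\kappa\iota$ stages occur.*

*Proof.* Since $\ell_j\ge\kappa$, we have $1+\frac1{2\kappa}\le\ell_{j+1}/\ell_j\le1+\frac1\kappa$. This gives (a) and (c). For (b), form groups of $\kappa$ stages, starting from the last stage. Group $i\ge0$ has total length $N_i\le(2/3)^iN$. By Hölder's inequality it contributes at most $\kappa^pN_i^{1-p}$. ∎

**Lemma 11.** *From any state and step, and under any policy, $\mathbb E\sum_h\sigma_{x_h}^2\le2H^2$. Moreover $\mathcal V\le\mathcal C\le\mathcal B^2\le M\mathcal V$. If the initial state is fixed, then $\mathcal C\le\mathcal C^\star+H^2/4$.*

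*Proof.* Write $y_x=P_xV^*\le V_h^*(s)$. Shifting the index and then telescoping,
$$\mathbb E\sum_h\sigma_{x_h}^2\le\mathbb E\sum_h\big(V_h^*(s_h)^2-y_{x_h}^2\big)\le2H\,\mathbb E\sum_h\big(V_h^*(s_h)-y_{x_h}\big)\le2H^2.$$
The bound $\mathcal V\le\mathcal C$ is immediate, and $\mathcal B^2\le M\mathcal V$ is Cauchy–Schwarz. If $\mathcal C>0$, mix the maximizers defining the $\mu_x$ with weights $\mu_x\sigma_x^2/\mathcal C$. The mixture has $q_x\ge\mu_x^2\sigma_x^2/\mathcal C$, so $\mathcal B\ge\sqrt{\mathcal C}$.

For the last claim, $\mu_x$ equals the largest probability $\mu_h(s)$ of reaching $s$ at step $h$. We have $\mu_{h+1}(s')\le\sum_{x\text{ at }h}\mu_xP_x(s')$, and hence $\sum_s\mu_h(s)\le\min\{S,A^{h-1}\}$.

Let $\phi_h=V_h^*\cdot(H-h+1-V_h^*)\ge0$. Then
$$\sigma_x^2+P_x\phi=y_x(H-h-y_x).$$
This is at most $(H-h)^2/4$ for every action. For the optimal action it is at most $\phi_h(s)$, because $r_x\in[0,1]$. Therefore
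$$\sum_{x\text{ at }h}\mu_x\sigma_x^2+\langle\mu_{h+1},\phi_{h+1}\rangle\le\langle\mu_h,\phi_h\rangle+\frac{A-1}4(H-h)^2\sum_s\mu_h(s).$$
Sum over $h$ and use $\langle\mu_1,\phi_1\rangle\le H^2/4$. ∎

**Probability of $\mathcal E$.** Statements (E1) and (E3) follow from the Hoeffding and Azuma–Hoeffding inequalities. Here we use that $D^l$ and $U^l$ are predictable, with ranges $\beta$ and $2\beta$, and we pad unfinished stages with zero increments.

Since $\ell_j\ge n_0$ and $v_x\ge\alpha^2$, Bernstein's inequality gives
$$\mathbb P(\pm\chi_{x,j}\ge y)\le\exp\big(-(1-1/m)y^2/2\big)\qquad(0\le y\le3\sqrt\iota).\tag{7}$$
Theorem 10 of Maurer and Pontil (2009) concerns $\ell\ge2$ i.i.d. variables in $[0,H]$. With probability at least $1-2e^{-2\iota}$, their sample standard deviation satisfies
$$|\hat\sigma-\sigma|\le H\sqrt{4\iota/(\ell-1)}.\tag{8}$$
These two bounds give (E2).

For adapted $X_i\in[0,c]$ with conditional means $\bar X_i$, the conditional mean of $e^{\lambda X_i/c}$ is at most $\exp((e^\lambda-1)\bar X_i/c)$. Take $\lambda=-\eta$ with $\eta\in(0,1]$, or $\lambda=1$. Then each of
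$$\sum\bar X_i\le(1+\eta)\Big(\sum X_i+2c\iota/\eta\Big),\qquad\sum X_i\le2\sum\bar X_i+2c\iota$$
fails with probability at most $e^{-2\iota}$. This gives (E4), since the regret of episode $k$ is the conditional mean of $\sum_h\mathrm{gap}(x_h^k)\le H^2$.

There are at most $9MK$ statements in all, and each fails with probability at most $2e^{-2\iota}$. Thus $\mathbb P(\mathcal E^c)\le e^{-\iota}$.

## Appendix B: Missing Proofs in the Regret Analysis

### B.1 Proof of Lemma 5

Induction over the updates, using (E1), gives $\overline Q\ge Q^*$ and $\underline V\le V^*$.

At an unsettled step, put $g=H$ during the first scout stage. Afterwards put $g=\mathrm{av}(G)+2H\sqrt{\iota/\ell}$, computed from the preceding stage. In the latter case let $\lambda=r_x+\mathrm{av}(\underline V)-H\sqrt{\iota/\ell}$. Then $\lambda\le\min\{\underline V_h(s),Q^*(x)\}$, while $V_h^*(s)\le\overline V_h(s)=\overline Q(x)\le\lambda+g$. So in both cases $g$ bounds $\mathrm{gap}(x)$ and $G_h(s)$.

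Let $n_h$ count the unsettled steps at level $h$, and let $F_h$ be the sum of $g-\beta_h$ over them. Then $F_h\ge\sum_k(G_h^k(s_h^k)-\beta_h)_+$ and $F_{H+1}=0$. Lemma 10 and Cauchy–Schwarz give
$$F_h+\frac{\beta n_h}H=\sum(g-\beta_{h+1})\le\Big(1+\frac1H\Big)F_{h+1}+SAH^2+C\sqrt{SAH^3n_h\iota}.$$
The last two terms total at most $\beta n_h/(2H)+CSAH^4\iota/\beta$. Iterating shows that each $F_h$, and also $\beta n_{\rm u}/H$, is at most $CSAH^5\iota/\beta$. The sum in the lemma is at most $2\sum_hF_h+3\beta n_{\rm u}$. ∎

### B.2 Proof of Lemma 6

The sample standard deviation is a seminorm, and it is at most $\sqrt2$ times the root mean square. So (3) and (E2) give, in every completed long stage,
$$|\hat\sigma-\sigma_x|\le2\alpha+\sqrt{2H\,\mathrm{av}(E)}.\tag{9}$$
During long stage $j+1$, (3), (E3) and the monotonicity of $D$ give
$$Y^k(x)\ge Q^*(x)+P_xD^k-\big[\chi_j\sqrt{v/\ell_j}-\mathrm{av}(E)-f_j\big].$$
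We claim that the bracket is at most $v/\gamma+d_j$.

If $\mathrm{av}(E)>\alpha^2/H$, the bracket is negative, since $|\chi_j|\sqrt{v/\ell_j}\le3H\sqrt{\iota/n_0}\le\alpha^2/H$. Otherwise (9) gives $\hat\sigma+5\alpha\ge\sqrt v$, so $f_j\ge t_j^{-1/2}\sqrt{v/\ell_j}$. There are then three cases.

- If $\chi_j\le t_j^{-1/2}$, the bracket is at most $0$.
- If $\chi_j\le t_j$, it is at most $t_j\sqrt{v/\ell_j}=v/\gamma$.
- If $\chi_j>\tau_j$, it is at most $d_j$.

This proves the claim.

Within a block, $U$ is nonpositive and nonincreasing, so (E3) gives $\widehat U^k(x)\ge P_xU^k$. Hence, for every episode $k$ of block $i$ and every triple at a settled state,
$$Q^k(x)\ge Q^*(x)+P_xW^k-\Delta_i(x).\tag{10}$$
This also holds in the first long stage, where $Y=H+1$.

We now use backward induction on $h$, for all episodes of the block at once. Suppose $W_{h+1}^l\ge-\Omega_{i,h+1}$ for all $l$ in the block. Applying (10) to the optimal action gives
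$$\max_aQ^l(s,a,h)\ge V_h^*(s)-\Omega_{i,h}(s)\tag{11}$$
whenever $s$ is settled. Since also $\overline V\ge V^*$, rule (2) keeps $\overline V_h(s)+U_h^k(s)\ge V_h^*(s)-\Omega_{i,h}(s)$. Unsettled states have $W=\beta$. This completes the induction.

By (4), $\Delta_i(x)\le28\iota^{3/2}v_x/\gamma_x$, so $\Omega_{i,h}\le\omega\le\beta$. Then (11) gives $\max_aQ^k-\overline V_h(s)\ge-2\beta$, and (2) yields the last claim. ∎

### B.3 Proof of Lemma 7

The key fact is deterministic: the premium cannot be low in many blocks, however the visits are timed.

**Lemma 12.** *For every $x$, $j$ and $d\ge0$,*
$$\sum_i(d-b_{i,j})_+\le\Big(1+\frac7m\Big)\frac{J\ell_jd^2}{4\Gamma_x}+4m\iota d.$$

*Proof.* Every block that meets long stage $j+1$ opens with a deposit $\theta=\theta_j$, except possibly the first. The exceptional block contributes at most $d$.

Number the deposits $1,\dots,n$, where $n\le J$. Let $a_i$ be the premium after deposit $i$, measured just before the next deposit, the reset, or the end of the run. It is a lower bound on the premium throughout the corresponding block of this stage. With $a_0=0$,
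$$a_i=(a_{i-1}+\theta)(1+1/m)^{-k_i},\qquad\sum_ik_i\le\ell_{j+1}/c_j.$$
Telescoping, and using $a_n\le J\theta$ and $J\le K$, we get
$$\sum_i\frac{\theta}{a_i+\theta}\le\sum_i\log\frac{a_i+\theta}{a_i}\le\log(J+1)+\frac{\ell_{j+1}}{mc_j}\le\iota+\frac{\ell_{j+1}}{mc_j}.$$
Since $(d-a)_+(a+\theta)\le d^2/4+d\theta$ for $a\ge0$,
$$\sum_i(d-a_i)_+\le\Big(\frac{d^2}{4\theta}+d\Big)\Big(\iota+\frac{\ell_{j+1}}{mc_j}\Big).$$
Substitute $\theta$, and use $\ell_j/(m^2\iota)\le c_j\le2\ell_j/(m^2\iota)$ and $\ell_{j+1}\le(1+1/m)\ell_j$. ∎

By Lemma 6, $-\sum_kW_1^k(s_1^k)\le K\psi+\sum_{x,j}Z_{x,j}$, where
$$Z_{x,j}=\sum_i\ \sum_{k\in\text{block }i}u_k(x)\,(d_j-b_{i,j})_+.$$
Suppose $d_j>0$, so that $\chi_j\ge1$. Dropping the premium gives $Z_{x,j}\le d_j\sum_ku_k(x)$. Alternatively, since blocks have length at most $(1+1/m)K/J$, Lemma 12 and (4) give
$$Z_{x,j}\le\Big(1+\frac Cm\Big)\frac{K\rho\chi_j^2}4+\frac{CKm\iota^2\psi\chi_j}J\le\frac{K\rho'\chi_j^2}4,\qquad\rho':=\Big(1+\frac Cm\Big)\rho+\frac{C\psi}\iota.$$
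Together these bounds say that $Z_{x,j}\le\frac12K\rho'X_{x,j}$, where
$$X_{x,j}=\min\Big\{\frac{\chi_j^2}2,\frac{\zeta_x\chi_j}{t_j}\Big\}\mathbb I[\tau_j<\chi_j\le3\sqrt\iota],\qquad\zeta_x=\frac{2v_x\sum_ku_k(x)}{\gamma_xK\rho'}.$$
The $\zeta_x$ are deterministic and sum to at most $2\psi/\rho'$. In particular, the $X_{x,j}$ are independent.

Let $\lambda=1-4/m$. Integrating (7) gives
$$\mathbb E\big[e^{(1-2/m)\chi^2/2};\ 0<\chi\le3\sqrt\iota\big]\le m.$$
Also $\chi e^{-\chi^2/m}\le m^{5/2}\chi^{-4}$ for $\chi>0$. Hence
$$\mathbb Ee^{\lambda X_{x,j}}\le1+\mathbb E\big[X_{x,j}e^{\lambda X_{x,j}}\big]\le1+\frac{m^{7/2}\zeta_x}{t_j\tau_j^4}\le1+m^{7/2}\zeta_x\min\{t_j,1/t_j\}.$$
Since $t_{j+1}/t_j\ge\sqrt{1+1/(2m)}$, we have $\sum_j\min\{t_j,1/t_j\}\le Cm$. By Markov's inequality, with probability at least $1-e^{-z}$,
$$\lambda\sum_{x,j}X_{x,j}\le z+Cm^{9/2}\psi/\rho'.$$
Multiply by $K\rho'/(2\lambda)$ and use $z\le\iota$. ∎

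### B.4 Proof of Lemma 8

Let $N_x$ be the total planned length of the long stages of $x$ that receive at least one visit. By (E4), $N_x\le6K\bar q_x+Cn_0$. Therefore
$$\sum_x\sqrt{v_xN_x}\le C\Theta+CMH\sqrt{n_0},\qquad\sum_xv_xN_x\le6K(\mathcal V+\alpha^2H)+CMH^2n_0.\tag{12}$$
Both $mMH\sqrt{n_0}$ and $\sqrt{\iota MH^2n_0}$ are at most $\Xi$. We bound the parts of $\sum\Lambda_h^k$ in turn.

**Premiums and non-regular steps.** By (1), the premiums total at most $\sum_x\Gamma_x$. Unsettled steps contribute at most $C\Xi$ by Lemma 5. There are at most $M(n_0+J^2H)$ other non-regular steps. Each contributes at most $3H$, so they total at most $C\Xi$.

**The terms in $E$ and $p$.** By Lemma 10(a), (E4) and Lemma 5, they total at most
$$2\sum_{k,h}\big(E_{h+1}^k(s_{h+1}^k)+\beta p_h^k\big)\le C\Xi.$$

**The terms in $\beta\sqrt\iota=\alpha/J$.** There are at most $JM$ sequences of short stages, with at most $HK$ visits in all. By Lemma 10 and Cauchy–Schwarz, these terms total at most
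$$\frac{C\alpha}J\Big(\sqrt{mMHK}+\sqrt{JH\cdot JM\cdot HK}\Big)\le C\alpha\sqrt{SAH^3K}.$$

**The floors.** By (9) and Young's inequality,
$$f_j\le3\sqrt\gamma\,v^{1/4}\ell_j^{-3/4}+\mathrm{av}(E)+2\gamma^{2/3}H^{1/3}/\ell_j.$$
The middle term was handled above. By Lemma 10, the other two sum over the visits to $x$ to at most
$$Cm\sqrt{\gamma_x}(v_xN_x)^{1/4}+Cm\iota\gamma_x^{2/3}H^{1/3}\le Cm\big(\gamma_x+\sqrt{v_xN_x}\big)+Cm^3\iota^3H.$$
By (12), the total over $x$ is at most $Cm\Theta+C\Xi$.

**The noise.** Let $\hat\chi=|\chi|\,\mathbb I[|\chi|\le3\sqrt\iota]$. On $\mathcal E$, the noise terms total at most $2\sum\sqrt{v_x\ell_j}\,\hat\chi_{x,j}$, where the sum runs over the stages counted in the $N_x$. We have $\mathbb E\hat\chi\le1$, and $\hat\chi$ is sub-Gaussian by (7). So $\mathbb Ee^{y(\hat\chi-1)}\le e^{Cy^2}$ for $y\ge0$.

For the analysis, reveal the scout's lists at the outset, and reveal all entries of a long stage at its first visit. The next stage to be opened is determined by what has been revealed, and its entries are independent of that information. Thus, for fixed $\eta>0$,
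$$\exp\sum\big[\eta\sqrt{v_x\ell_j}(\hat\chi_{x,j}-1)-C\eta^2v_x\ell_j\big]$$
is a supermartingale in the order of opening. By Markov's inequality and Lemma 10(b), with probability at least $1-e^{-z}$,
$$\sum\sqrt{v_x\ell_j}\,\hat\chi_{x,j}\le C\sqrt m\sum_x\sqrt{v_xN_x}+C\eta\sum_xv_xN_x+z/\eta.$$
Choose $\eta$ to balance the last term against the deterministic second bound in (12). Adding all the parts proves the lemma. ∎

### B.5 Proof of Lemma 9

Each abandoned attempt contains an unsettled step. By Lemma 5 there are at most $CSAH^6\iota/\alpha^2$ such steps. This bounds the length of the pilot by a polynomial.

Couple each attempt with a run that is never interrupted. A completed attempt coincides with its coupled run. Theorem 1 of Jin et al. (2018) bounds the regret of that run, for rewards in $[0,1]$, by $C\sqrt{H^5SAn\log(SAHn/p)}$ with probability $1-p$. We take $p=e^{-2\iota}$. Azuma's inequality puts each $\hat q_x$ within $\sqrt{\iota/n}$ of the average occupancy $q_x$ of the run.

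Take a union bound over at most $K$ attempts, including (8) and the pilot's version of (E1). With probability at least $1-e^{-\iota}$, every completed call satisfies
$$\|\hat q-q\|_\infty\le\alpha^2\ \text{ for some }q\in\mathcal Q,\qquad\langle g,\hat q\rangle\ge\max_{u\in\mathcal Q}\langle g,u\rangle-\alpha^2.$$
On the same event $|\hat\sigma-\sigma_x|\le3\alpha$ in step 1, because a completed attempt sees only settled states.

In step 1 we therefore have $|\hat q_x-\mu_x|\le\alpha^2$ and $\hat s_x^2\ge v_x$. Moreover, either $\hat s_x\le\sigma_x+7\alpha$ or $\mu_x\le2\alpha^2$. It follows that
$$\mu_xv_x\le w_x\le\mu_x\sigma_x^2+CH\alpha,\qquad\max_{q\in\mathcal Q}\sum_x\hat s_x\sqrt{q_x}\le\mathcal B+C.$$
Since $MH\alpha=1$, the first two claims follow.

In step 2, $\nu^I/I\le q+2\alpha^2$ coordinatewise for some $q\in\mathcal Q$. So $F:=\sum_x\hat s_x\sqrt{\nu_x^I/I}\le\mathcal B+C$. Let $\hat q^i=\nu^{i+1}-\nu^i$ and $g^I=\hat s/\sqrt{\nu^I}$. The rewards $g^i$ decrease with $i$, and $\hat q^i_x/\sqrt{\nu_x^i}\le3(\sqrt{\nu_x^{i+1}}-\sqrt{\nu_x^i})$. Hence, for every $u\in\mathcal Q$,
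$$I\langle g^I,u\rangle\le\sum_{i<I}\big(\langle g^i,\hat q^i\rangle+\alpha^2\big)\le3\sqrt IF+1.$$
Finally, $\sum_x\gamma_x=F\sqrt K$ and $v_x/\gamma_x\le g_x^I\sqrt{I/K}$. These give $K\psi\le(3F+1)\sqrt K$ and $\bar\psi\le H^2\sqrt{I/K}$. ∎

## Appendix C: Other Results

### C.1 A Matching Lower Bound

An *exit MDP* has two absorbing states, with rewards $1$ and $0$. All other states, including the fixed initial state, are *routing states* with reward $1/2$. At a step $h<H$, each action at a routing state either moves deterministically to a routing state or is an *exit*. An exit leads to each absorbing state with probability $1/2$.

Every policy has value $H/2$. If the reachable exits $i$ lie at steps $h_i$, then $\mathcal C$ equals $\mathcal C_0=\frac14\sum_i(H-h_i)^2$.

**Theorem 13.** *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. Fix an exit MDP with $\mathcal C_0\ge C_\epsilon H^2$, and let $L\ge C_\epsilon$ and $K\ge C_\epsilon\mathcal C_0L$. For every algorithm, changing the probabilities of one exit yields an MDP with $\mathcal C\le\mathcal C_0$ on which*
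$$\mathbb P\big(\mathrm{Regret}(T)\ge(1-\epsilon)\sqrt{2\mathcal C_0KL}\big)>\delta.$$

*Proof.* Let $\eta=\epsilon/4$, and let $\mathbb P_0$ refer to the unchanged MDP. A policy takes at most one exit, and the policy determines which one. Let $N_i$ count the episodes that take exit $i$.

Since $\sum_iN_i\le K$, some $i$ has $\mathbb E_0N_i\le K(H-h_i)^2/(4\mathcal C_0)$. Let $n$ be $1+\eta$ times this bound. Then $n\le\eta K$, and $\mathbb P_0(N_i\le n)\ge\eta/2$ by Markov's inequality.

Code the outcomes of exit $i$ as $\pm1$, with $+1$ for the rewarding state, and let $\Sigma$ be their sum. By Kolmogorov's maximal inequality, the event
$$\mathcal F=\{N_i\le n,\ |\Sigma|\le2\sqrt{n/\eta}\}$$
has $\mathbb P_0(\mathcal F)\ge\eta/4$.

Now give exit $i$ success probability $(1+\xi)/2$, where $\xi>0$ and $\xi^2=2(1-\eta)^2L/n\le\eta$. This lowers one variance and leaves the other terms of $\mathcal C$ unchanged. On $\mathcal F$, the log-likelihood ratio is
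$$\frac{N_i}2\log(1-\xi^2)+\Sigma\operatorname{artanh}\xi\ge-(1-\eta)L-6\sqrt{L/\eta}.$$
So in the changed MDP, $\mathcal F$ has probability at least $\frac\eta4\exp(-(1-\eta)L-6\sqrt{L/\eta})$. For large $L$ this exceeds $e^{1-L}=\delta$. On $\mathcal F$ the regret is
$$(K-N_i)\frac{\xi(H-h_i)}2\ge\frac{(1-\eta)^2}{\sqrt{1+\eta}}\sqrt{2\mathcal C_0KL}\ge(1-\epsilon)\sqrt{2\mathcal C_0KL}.\qquad∎$$

### C.2 Proof of Corollary 3

In both regimes $\mathcal C^\star/H^2\to\infty$ and $L\to\infty$. By Lemma 11, $\mathcal C\le(1+o(1))\mathcal C^\star$. For fixed $\epsilon$, every term of Theorem 1 other than the first is $o(\sqrt{\mathcal C^\star KL})$. Letting $\epsilon\to0$ slowly proves the upper bound.

For the lower bound, use $n_h=\min\{S-2,A^{h-1}\}$ routing states at each step $h<H$, and put $n_H=0$. At step $h$, assign one state-action pair to each of the $n_{h+1}$ next routing states. Make the other $An_h-n_{h+1}$ pairs exits. Then
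$$4\mathcal C_0=\sum_{h<H}(An_h-n_{h+1})(H-h)^2\ge\sum_{h<H}n_h\big[(A-1)(H-h)^2-3(H-h)\big].$$

The subtracted terms are negligible if $A\to\infty$. They are also negligible if $H/\log S\to\infty$, since they total $O(SH^2)$ while $\mathcal C^\star\sim S(A-1)H^3/12$. Because $n_h\ge(1-2/S)\min\{S,A^{h-1}\}$ for $h<H$, we get $\mathcal C_0\ge(1-o(1))\mathcal C^\star$. Theorem 13 completes the proof. ∎
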